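# Minimax Estimation of Means of Normal Mixtures without Unimodality

Claude

*Autonomous unpublished manuscript*

Let $X$ be $N_p(\theta,\sigma^2\Sigma)$ given $\sigma$, where $p\ge3$, $\Sigma$ and the law of $\sigma$ are known, and $E\sigma^2<\infty$. The loss is quadratic. Chou and Strawderman showed that an odd solution $g$ of Stein's inequality, homogeneous of degree $-1$, gives a minimax estimator with any multiplier up to $1/E\sigma^{-2}$, provided $\|g\|^2$ is unimodal. We determine how much is lost without unimodality. The largest constant multiplier valid for all such solutions is $E\sigma^{2-c}/E\sigma^{-c}$ with $c=p-1$. Suppose that $\|g\|$ and the transformed covariance matrix are invariant under a compact orthogonal group whose smallest nonzero orbit has dimension $d$. Then the formula holds with $c=\max(2,p-1-d)$, exactly for polar groups and within a group-dependent factor in general. For Stein's limited translation estimators, the largest multiplier valid for all dimensions, truncation levels and covariance matrices is the normal-theory bound times $\operatorname{ess\,inf}\sigma^2$. This is zero for the multivariate $t$. The proof uses a Besicovitch construction, and it shows that a corollary of Chou and Strawderman needs an additional hypothesis.

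*Key words and phrases:* minimax estimator, scale mixture of normals, limited translation estimator, polar representation, Besicovitch set.

## 1. INTRODUCTION

Consider an observation
$$X=\theta+\sigma\Sigma^{1/2}N,\qquad N\sim N_p(0,I),\quad p\ge3, \tag{1.1}$$
where $\Sigma$ is known and positive definite. The scale $\sigma>0$ is independent of $N$, has a known c.d.f. $F$, and satisfies $E\sigma^2<\infty$. The mean is to be estimated under the loss
$$(\delta-\theta)'Q(\delta-\theta),\qquad Q=B'B, \tag{1.2}$$
with $B$ nonsingular. Since $X$ is minimax with constant risk, an estimator $\delta$ is minimax exactly when $\Delta=R(\theta,\delta)-R(\theta,X)\le0$ for all $\theta$. Put
$$Z=(B')^{-1}\Sigma^{-1}X,\qquad \mu=EZ,\qquad V=(B\Sigma B')^{-1},$$
so that $Z$ is $N_p(\mu,\sigma^2V)$ given $\sigma$. For $c\ge2$ define
$$\kappa_c=\frac{E\sigma^{2-c}}{E\sigma^{-c}}, \tag{1.3}$$
with $\kappa_c=0$ if the denominator is infinite. These numbers decrease from $\kappa_2=1/E\sigma^{-2}$ to $\kappa_\infty=\operatorname{ess\,inf}\sigma^2$. Unless $F$ is degenerate, the decrease is strict as long as they are positive.

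When $\sigma\equiv1$, the method of Stein [14] shows that
$$X+aB^{-1}g(Z) \tag{1.4}$$
is minimax if $0\le a\le1$ and $\|g\|^2+2\nabla\cdot g\le0$. For mixtures, Strawderman [15] and Berger [1] obtained the range $a\le\kappa_2$ for estimators of James–Stein type. Chou and Strawderman [6] extended this range to odd solutions which are homogeneous of degree $-1$ and have $\|g\|^2$ unimodal. They also stated a version for Stein's limited translation estimators, for which $\|g\|^2$ is unimodal only in each coordinate separately.

Later work on spherically symmetric distributions gives sufficient bounds under superharmonicity or monotonicity conditions; see Brandwein and Strawderman [4], Brandwein, Ralescu and Strawderman [3], and Fourdrinier and Strawderman [9]. With no condition on the shape of $g$, the best range known to us is $a\le\kappa_p$, which goes back to Berger [1]. The survey [5, Section 3.2] discusses the gap between $\kappa_p$ and $\kappa_2$.

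We ask how large the multiplier can be when unimodality is absent, and how much of the gap can be recovered from symmetry. Section 2 answers this for homogeneous estimators: the bound is determined by the dimension of the smallest orbit of the symmetry group. Section 3 shows that, with correlated coordinates, the limited translation estimators are in the limit of large dimension as unfavorable as arbitrary solutions of Stein's inequality. Section 4 treats block shrinkage, singular value shrinkage and the multivariate $t$.

## 2. SHARP CONDITIONS FOR HOMOGENEOUS ESTIMATORS TO BE MINIMAX

Let $G$ be a closed subgroup of $O(p)$, possibly trivial, and let $\mathcal L$ be its Lie algebra of skew-symmetric matrices. Put
$$d=\min_{u\ne0}\dim Gu,\qquad c=\max(2,\,p-1-d). \tag{2.1}$$
Let $\mathcal H(G)$ be the class of measurable $g:\mathbb R^p\to\mathbb R^p$ such that

1. $g(tz)=g(z)/t$ for all real $t\ne0$, and $\|g\|^2$ is integrable on the unit sphere;
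2. $\|g\|^2+2\nabla\cdot g\le0$ in the sense of distributions;
3. $\|g(\Gamma z)\|=\|g(z)\|$ for $\Gamma\in G$.

The last condition holds whenever $g$ is $G$-equivariant. We begin with a weak form of the risk formula in [6, Lemma 2].

**Lemma 1.** *Suppose $\int\|g\|^2(1+\|z\|)^{-l}dz<\infty$ for some $l$, and let $\phi_\sigma$ be the $N_p(\mu,\sigma^2V)$ density. For the estimator (1.4),*
$$\Delta=E\big\langle a^2\|g\|^2+2a\sigma^2\nabla\cdot g,\ \phi_\sigma\big\rangle .$$
*In particular, $\Delta\le aE[(a-\sigma^2)E(\|g(Z)\|^2\mid\sigma)]$ if $g\in\mathcal H(G)$ and $a>0$.*

**Proof.** The loss is $\|V^{-1}(Z-\mu)+ag(Z)\|^2$. Expand the square, condition on $\sigma$, and use $V^{-1}(z-\mu)\phi_\sigma=-\sigma^2\nabla\phi_\sigma$. Condition 2 can be tested against $\phi_\sigma$ by inserting smooth cutoffs. $\square$

Next we define a measure of how the orbits bend. Call $A_1,\dots,A_l\in\mathcal L$ a *frame* at the unit vector $u$ if
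$$\sum_i\|A_iu\|^2\ge d,\qquad \sum_i(v'A_iu)^2\le\|v\|^2\quad\text{for all }v. \tag{2.2}$$
The *defect* of the frame is the length of the component of $\sum A_i^2u$ orthogonal to both $u$ and $\mathcal Lu$. Let $\eta(G)$ be the infimum of the numbers $\eta$ such that almost every unit vector has a frame of defect at most $\eta$.

Recall that $G$ is *polar* if some linear subspace meets every orbit of the identity component of $G$, and always meets it orthogonally.

**Lemma 2.** *For every $G$, $\eta(G)$ is finite. It is zero if $G$ is finite, if $G$ is polar, or if $G=O(n)$ acts on $n\times m$ matrices by left multiplication.*

**Proof.** At a unit vector $u_0$ choose $d$ elements of $\mathcal L$ which map $u_0$ to independent vectors. Gram–Schmidt orthonormalization gives frames depending continuously on $u$ near $u_0$. Compactness of the sphere then gives $\eta(G)<\infty$. If $d=0$, as for a finite group, the empty frame has defect zero.

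For left multiplication, $d=n-1$. Take $A_{il}=e_ie_l'-e_le_i'$, $i<l$, so that $\sum A_{il}^2=-(n-1)I$. If the matrices $u,v$ have columns $u_j,v_j$, then in the Frobenius norm
$$\sum_{i<l}\langle v,A_{il}u\rangle^2=\tfrac12\Big\|\sum_j(v_ju_j'-u_jv_j')\Big\|^2\le\Big(\sum_j\|u_j\|\|v_j\|\Big)^2\le\|u\|^2\|v\|^2 .$$
This is a frame of defect zero at every unit $u$.

Now let $G$ be polar with $d>0$. The normal component of $A^2u$ is the second fundamental form of the orbit evaluated at $Au$, so $\eta(G)$ depends only on the connected components of the orbits. By Dadok's theorem [7], these are the orbits of the isotropy representation of a symmetric space. There is no flat factor, since $d>0$.

We use the following standard facts about such representations [10]. There is a subspace $\mathfrak a$ spanned by a root system, and almost every orbit meets its open positive chamber. List the positive roots $\alpha$ with their multiplicities, which are invariant under the root reflections. There are $A_\alpha\in\mathcal L$ and orthonormal vectors $e_\alpha\perp\mathfrak a$ such that
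$$A_\alpha s=(\alpha's)e_\alpha\quad(s\in\mathfrak a),\qquad A_\alpha e_\alpha=-\alpha .$$
The dimension of the orbit of $s\in\mathfrak a$ is the number of listed roots with $\alpha's\ne0$.

Let $\alpha_j$ be the simple roots and $\omega_j$ the dual basis. Let $R_i$ be the list of positive roots with $\alpha'\omega_i>0$, so that $|R_i|=\dim G\omega_i\ge d$. Fix a unit vector $s$ in the open chamber. Then $\alpha_j's>0$ and $\omega_j's>0$. Put
$$v_i=\sum_{\alpha\in R_i}\frac{\alpha}{\alpha's}.$$

For $j\ne i$, the reflection in $\alpha_j$ permutes $R_i$. If it exchanges $\alpha$ and $\tilde\alpha$, where $\alpha'\alpha_j>0$, then $\alpha's>\tilde\alpha's$, and the pair contributes a negative amount to $\alpha_j'v_i$. Roots fixed by the reflection contribute zero. Hence $\alpha_j'v_i\le0$.

The matrix $M_{ji}=(\omega_j's)(\alpha_j'v_i)$ therefore has nonpositive off-diagonal entries. Its column sums are $s'v_i=|R_i|>0$. By a Neumann series, $M^{-1}$ exists and has nonnegative entries. Applying it to the positive vector with entries $(\omega_j's)(\alpha_j's)$, we obtain $s=\sum t_iv_i$ with all $t_i\ge0$.

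Set
$$w_\alpha=\sum_{i:\,\alpha\in R_i}t_i\Big/\sum_it_i .$$
Then $0\le w_\alpha\le1$ and $\sum w_\alpha\ge d$, so the matrices $\sqrt{w_\alpha}\,A_\alpha/(\alpha's)$ form a frame at $s$. The sum of their squares maps $s$ to
$$-\sum_\alpha \frac{w_\alpha\alpha}{\alpha's}=-\frac{s}{\sum t_i},$$
so the defect is zero. Conjugation carries this frame to the other points of the orbit. $\square$

**Lemma 3.** *Suppose $u$ has a frame of defect $\eta$. Let $e$ be a unit vector, let $\Gamma$ be Haar distributed on $G$, and put $W=e'\Gamma u$. For $j\ge1$,*
$$(2j-1+d)\,EW^{2j}\le(2j-1)\Big(1+\frac{\eta^2}{4(2j-1)^2}\Big)EW^{2j-2}. \tag{2.3}$$

**Proof.** Write $\sum A_i^2u=-\lambda u+A_0u+w$, where $\lambda=\sum\|A_iu\|^2\ge d$, $A_0\in\mathcal L$, and $w$ is orthogonal to $u$ and $\mathcal Lu$ with $\|w\|=\eta$. Put $v=\Gamma'e$ and $T=v'w/\eta$, with $T=0$ if $\eta=0$. Applying (2.2) to the projection of $v$ on $\mathcal Lu$ gives
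$$\sum_i(v'A_iu)^2\le1-W^2-T^2 .$$

For $A\in\mathcal L$, the expectation $E(v'e^{tA}u)^{2j}$ does not depend on $t$. Differentiate it at $t=0$, once for $A_0$ and twice for each $A_i$. This yields
$$\lambda EW^{2j}=E\Big[(2j-1)W^{2j-2}\sum_i(v'A_iu)^2+\eta W^{2j-1}T\Big].$$
Hence
$$(2j-1+d)EW^{2j}\le E\,W^{2j-2}\big[(2j-1)(1-T^2)+\eta WT\big].$$
Since $|W|\le1$, we have $\eta WT-(2j-1)T^2\le\eta^2/(4(2j-1))$, and (2.3) follows. $\square$

The next lemma takes the place of Anderson's inequality in [6]. It is an analogue of the monotonicity of Gaussian integrals over minimal submanifolds [11]. Write
$$C_G=\cosh\big(\pi\eta(G)/4\big).$$

**Lemma 4.** *Let $h\ge0$ be even, $G$-invariant, homogeneous of degree $-2$ and integrable on the unit sphere. Fix $b\in\mathbb R^p$, and for a number $\sigma>0$ let $H(\sigma)=Eh(b+\sigma N)$. There is a finite nondecreasing function $\tilde H$ such that*
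$$\tilde H(\sigma)\le\sigma^cH(\sigma)\le C_G\tilde H(\sigma).$$

**Proof.** Write $b=\|b\|e$ with $\|e\|=1$, and put $x=\|b\|^2/(2\sigma^2)$. Polar coordinates and expansion of the exponential give
$$\sigma^2H(\sigma)=e^{-x}\sum_{j\ge0}\frac{\beta_jx^j}{j!},\qquad \beta_j=\frac{(2\pi)^{-p/2}M_jI_j}{1\cdot3\cdots(2j-1)},$$
where
$$M_j=\int_{\|u\|=1}h(u)(e'u)^{2j}du,\qquad I_j=\int_0^\infty\rho^{p-3+2j}e^{-\rho^2/2}d\rho .$$
Here $I_j=(2j+p-4)I_{j-1}$. Since $h$ is invariant, $(e'u)^{2j}$ may be replaced in $M_j$ by $E(e'\Gamma u)^{2j}$. Lemma 3 then gives
$$(2j-1+d)\beta_j\le q_j(2j+p-4)\beta_{j-1},\qquad q_j=1+\frac{\eta(G)^2}{4(2j-1)^2}.$$
Put $\tilde\beta_j=\beta_j/(q_1\cdots q_j)$. As $\prod q_j=C_G$, we have $\tilde\beta_j\le\beta_j\le C_G\tilde\beta_j$.

Let $\gamma=c-2$. Then $d\ge p-3-\gamma$. Also $\gamma(p-4)\ge0$, because $\gamma=0$ when $p=3$. Therefore
$$(2j-\gamma)(2j+p-4)\le2j(2j+p-4-\gamma)\le2j(2j-1+d),$$
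and so $(2j-\gamma)\tilde\beta_j\le2j\tilde\beta_{j-1}$ for $j\ge1$. The function $\psi(x)=e^{-x}\sum\tilde\beta_jx^j/j!$ thus satisfies
$$2x\psi'(x)=e^{-x}\sum_{j\ge1}2j(\tilde\beta_j-\tilde\beta_{j-1})\frac{x^j}{j!}\le\gamma\psi(x).$$
It follows that $\tilde H(\sigma)=\sigma^\gamma\psi\big(\|b\|^2/(2\sigma^2)\big)$ is nondecreasing. $\square$

**Theorem 1.** *Suppose $V$ commutes with every element of $G$, and let $c$ be given by (2.1).*

*(i) If $0\le a\le\kappa_c/C_G$, then (1.4) is minimax for every $g\in\mathcal H(G)$.*

*(ii) If $a>\kappa_c$, then (1.4) fails to be minimax for some $g\in\mathcal H(G)$ which is $G$-equivariant and smooth away from the origin.*

*For finite groups, polar groups and left multiplication by $O(n)$, we have $C_G=1$, so that $\kappa_c$ is the exact bound.*

**Proof.** (i) We may assume $a>0$, so that $E\sigma^{-c}<\infty$. Apply Lemma 4 with $h(y)=\|g(V^{1/2}y)\|^2$ and $b=V^{-1/2}\mu$. Then $H(\sigma)=E(\|g(Z)\|^2\mid\sigma)$. With $\bar a=aC_G$,
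$$(a-\sigma^2)H(\sigma)\le(\bar a-\sigma^2)\sigma^{-c}\tilde H(\sigma)\le(\bar a-\sigma^2)\sigma^{-c}\tilde H(\sqrt{\bar a}).$$
The last expression has nonpositive expectation because $\bar a\le\kappa_c$. Now use Lemma 1.

(ii) Let $\chi$ be even, $G$-invariant, homogeneous of degree zero and smooth away from the origin, with $0\le\chi\le1$. The field
$$g(z)=-2(p-2)\chi(z)\,z/\|z\|^2$$
has divergence $-2(p-2)^2\chi/\|z\|^2$ and belongs to $\mathcal H(G)$. For this field,
$$\Delta=4a(p-2)^2E\big[(a\chi^2(Z)-\sigma^2\chi(Z))/\|Z\|^2\big].$$
Suppose that $a>0$ and that all these estimators are minimax. We show that $a\le\kappa_c$. If $c=2$, it suffices to take $\chi=1$ and $\mu=0$. Assume therefore that $c=p-1-d>2$.

Let $\chi$ increase to the indicator of an open, symmetric, $G$-invariant cone $K$. Since $E(\sigma^2/\|Z\|^2)<\infty$, monotone convergence gives
$$E\big[(a-\sigma^2)1_K(Z)/\|Z\|^2\big]\le0. \tag{2.4}$$
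Choose a unit vector $u$ with $\dim Gu=d$, and put $O=Gu\cup(-Gu)$. Take $\mu=tV^{1/2}u$, and let $V^{-1/2}K$ be the cone over the $\varepsilon$-neighborhood of $O$ in the sphere. In polar coordinates for $V^{-1/2}Z$, (2.4) becomes
$$E\Big[(a-\sigma^2)\sigma^{-2}\int J(t/\sigma,u'v)\,\nu_\varepsilon(dv)\Big]\le0, \tag{2.5}$$
where
$$J(s,w)=e^{-s^2(1-w^2)/2}E|N_1+sw|^{p-3}.$$
Here $\nu_\varepsilon$ is a probability measure on that neighborhood, invariant under $\pm G$.

As $\varepsilon\to0$, $\nu_\varepsilon$ tends weakly to the unique invariant probability $\nu$ on $O$, which is normalized volume. Use Fatou's lemma on $\{\sigma^2<a\}$ and dominated convergence on its complement. Then (2.5) holds with $\nu$ in place of $\nu_\varepsilon$.

Put $\Psi(s)=\int J(s,u'v)\,\nu(dv)$. On the compact $d$-dimensional manifold $O$, the function $1-(u'v)^2$ vanishes only at $\pm u$, and these zeros are nondegenerate. By Laplace's method, for some $C>0$,
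$$\Psi(s)\sim Cs^{p-3-d}=Cs^{c-2}\qquad(s\to\infty).$$
Thus $t^{2-c}\sigma^{-2}\Psi(t/\sigma)\to C\sigma^{-c}$ as $t\to\infty$. Since $\Psi$ is continuous, this quantity is also bounded for $t\ge1$, $\sigma^2\ge a$. The same two limit theorems give $E[(a-\sigma^2)\sigma^{-c}]\le0$. Hence $E\sigma^{-c}<\infty$ and $a\le\kappa_c$.

The final assertion follows from Lemma 2. $\square$

**Remark 1.** Theorem 1 concerns constant multipliers and the least favorable member of $\mathcal H(G)$. A particular $g$ may allow a larger multiplier. We do not know whether $C_G$ can be replaced by $1$ for every compact group. For every group, however, a positive multiplier valid throughout $\mathcal H(G)$ exists if and only if $E\sigma^{-c}<\infty$.

## 3. LIMITED TRANSLATION ESTIMATORS

The estimators in Theorem 1(ii) were built to be unfavorable. We now show that a standard family suffers a similar loss. Let $|z|_{(j)}$ be the $j$th smallest of the $|z_i|$. For $3\le k\le p$ put
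$$\tau_i(z)=\operatorname{sign}(z_i)\min(|z_i|,|z|_{(k)}),\qquad S(z)=\|\tau(z)\|^2 .$$
With $S=S(Z)$, consider
$$X-(k-2)\frac{r(S)}{S}B^{-1}\tau(Z). \tag{3.1}$$
Throughout, $r$ is positive, bounded and nondecreasing on $(0,\infty)$, the ratio $r(y)/y$ is nonincreasing, and $a=\sup r$. The choice $r\equiv1$ gives Stein's estimator [14]. The class (3.1) is that of [6, Corollary 2], where our $(k-2)r$ is called $r$.

The function $r$ is locally Lipschitz, with $0\le r'(y)\le r(y)/y$. The field in (3.1) is locally Lipschitz off a finite union of subspaces of codimension $k$. Its derivatives are $O(1/S)$ and hence locally integrable. Almost everywhere, $\nabla\cdot\tau=k$ and $\tau'\nabla S=2S$. Lemma 1 therefore gives
$$\frac{\Delta}{(k-2)^2}=E\Big[\frac{r^2(S)}{S}-\sigma^2\Big(\frac{2r(S)}S+\frac{4r'(S)}{k-2}\Big)\Big]. \tag{3.2}$$
The subtracted term is integrable because $E(\sigma^2/S\mid\sigma)$ is bounded.

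The estimator shrinks most where coordinates of $Z$ are small, that is, on a family of slabs. We shall make these slabs disjoint in a region where $\sigma$ is likely to be small, and make them overlap heavily elsewhere. The next lemma adapts Besicovitch's construction [2] in the digit form used by Sawyer [13] and Keich [12]. The idea of covering a given region by lines which cover almost nothing else is due to Davies [8].

**Lemma 5.** *Let $\kappa>\kappa_\infty$ and $\varepsilon>0$, and let $j\ge1$ be an integer. There are integers $q\ge1$ and $m\ge2j$ with the following property. If $\zeta$ is $N_{q+1}(0,\sigma^2I)$ given $\sigma$, there are nonconstant affine functions $Y_1,\dots,Y_m$ of $\zeta$ and an event $D$ determined by $\zeta$ such that*

*(a) on $D$, $E(\sigma^2\mid\zeta)\le\kappa$ and $|Y_i-Y_l|\ge1$ for $i\ne l$;*

*(b)* $\displaystyle E\Big[\frac{\sigma^2}{1+|Y|_{(1)}^2};\,D^c\Big]<\varepsilon\,P\big(D,\ |Y|_{(j)}\le5j\big).$

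**Proof.** Since $P(\sigma^2<\kappa)>0$, we can choose $q$ with $E[(\kappa-\sigma^2)\sigma^{-q-1}]>0$, the value $+\infty$ being allowed. The density of $\zeta$ and the function $E(\sigma^2\mid\zeta)$ are positive and continuous away from the origin. The quantity $\kappa-E(\sigma^2\mid\zeta=z)$ has the sign of
$$E\big[(\kappa-\sigma^2)\sigma^{-q-1}e^{-\|z\|^2/(2\sigma^2)}\big].$$
By monotone convergence it is positive at some $z=\zeta_0\ne0$.

*Construction.* Let $\beta:[0,1]\to\mathbb R^q$ be a polygonal path in the unit $\ell_1$ ball which visits all the vectors $\pm e_i$ and ends at $\beta(1)=0$. Let $\ell$ be its Lipschitz constant in the $\ell_1$ norm. Choose $b\in(0,1/2)$ with $2^{q+1}\pi\kappa qb<\varepsilon/2$, and put $\Lambda=\ell/b$.

Write $(\zeta-\zeta_0)/\rho=(u,\xi)\in\mathbb R\times\mathbb R^q$, and set
$$K=\{|u|\le2e^\Lambda+1,\ \|\xi\|_\infty\le1\},\qquad D=K\cap\{\|\xi\|_\infty\le1-b\}.$$
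Fix $\rho>0$ so small that, on $K$, $E(\sigma^2\mid\zeta)\le\kappa$ and the density of $(u,\xi)$ lies between $f_0$ and $2f_0$ for some $f_0>0$. For $\omega\in\{0,1\}^n$ define
$$\alpha(t,\xi)=e^{\Lambda(1-t)}\big(1-\beta(t)'\xi\big),\qquad y_\omega(\xi)=\sum_{i=1}^n\omega_i2^{-i}\alpha(i/n,\xi),$$
$$Y_\omega=2^n\big(u-y_\omega(\xi)\big).$$
Thus $m=2^n$. Only $n$ remains to be chosen. Note that $0\le y_\omega\le2e^\Lambda$ when $\|\xi\|_\infty\le1$.

*On $D$.* Here $1-\beta(t)'\xi\ge b$. By the choice of $\Lambda$, $\alpha(t,\xi)$ is nonincreasing in $t$, and $\alpha(1,\xi)=1$. If $\omega$ and $\tilde\omega$ first differ in place $i$, then
$$|y_\omega-y_{\tilde\omega}|\ge\alpha(i/n,\xi)\Big(2^{-i}-\sum_{l=i+1}^n2^{-l}\Big)\ge2^{-n}.$$
This proves (a).

Choose $l$ with $j\le2^l<2j$. For large $n$ we have $\alpha(i/n,\xi)\le2$ for all $i>n-l$, uniformly on $D$. Changing the last $l$ digits of $\omega$ then changes $Y_\omega$ by at most $4j$. Hence $|Y|_{(j)}\le5j$ on each of the intervals $|u-y_\omega|<2^{-n-1}$. These intervals are disjoint and have total length one, so
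$$P\big(D,\ |Y|_{(j)}\le5j\big)\ge f_0(2-2b)^q\ge f_0. \tag{3.3}$$

*On $K\setminus D$.* For every $\xi$,
$$\int\frac{du}{1+|Y|_{(1)}^2}\le\sum_\omega\int\frac{du}{1+Y_\omega^2}=\pi .$$
The relevant values of $\xi$ have volume at most $2^qqb$. This region therefore contributes at most $2^{q+1}\pi\kappa qbf_0<\varepsilon f_0/2$ to the left side of (b).

*Outside $K$.* We claim that, for fixed $\xi$ and $R$, the set
$$\{u:(u,\xi)\notin K,\ |Y|_{(1)}\le R\} \tag{3.4}$$
has length tending to zero as $n\to\infty$. If $\|\xi\|_\infty\le1$, it is empty once $2^n>R$.

If $\|\xi\|_\infty>1$, then $\beta(t)'\xi$ exceeds one somewhere and vanishes at $t=1$. Hence $\alpha(t_0,\xi)=0$ for some $t_0<1$. Put $i_0=\lfloor nt_0\rfloor$, and let $C$ be a Lipschitz constant of $\alpha(\cdot,\xi)$. Then
$$\sum_{i>i_0}2^{-i}|\alpha(i/n,\xi)|\le\frac Cn\sum_{i>i_0}2^{-i}(i-i_0)\le\frac{2C}{n}2^{-i_0}.$$
Grouping the $y_\omega$ by their first $i_0$ digits, we see that (3.4) has length at most $2C/n+2R\,2^{i_0-n}$. This proves the claim.

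The distribution of $(u,\xi)$ under the finite measure $\sigma^2dP$ is absolutely continuous. By the claim and Fubini's theorem, $|Y|_{(1)}\to\infty$ in this measure on $K^c$. The contribution of $K^c$ to the left side of (b) is therefore less than $\varepsilon f_0/2$ for large $n$. Together with (3.3), this proves (b). $\square$

**Theorem 2.** *Let $r$ satisfy the conditions following (3.1), and let $a=\sup r$.*

*(i) If $a\le2\kappa_\infty$, then (3.1) is minimax for all $p$, $k$, $\Sigma$ and $B$.*

*(ii) If $a>2\kappa_\infty$, there is $k_0=k_0(F,r)$ with the following property. Whenever $\min(k,p-k)\ge k_0$, for every nonsingular $B$ there is a positive definite $\Sigma$ for which (3.1) is not minimax.*

*(iii) If $a>2\kappa_\infty$ and $r(y)/y$ is bounded, the conclusion of (ii) holds for each fixed $k\ge3$ and all sufficiently large $p$.*

**Proof.** In case (i) the integrand in (3.2) is nonpositive.

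For (ii) and (iii), fix $\kappa\in(\kappa_\infty,a/2)$ and define
$$U_1(y)=\int_1^2\frac{r^2(ty)}{ty}\,dt,\qquad U_2(y)=\int_1^2\frac{2r(ty)}{ty}\,dt+4\,\frac{r(2y)-r(y)}y .$$
These functions are continuous, nonnegative and bounded by a constant multiple of $r(y)/y$. As $y\to\infty$, $yU_1(y)\to a^2\log2$ and $yU_2(y)\to2a\log2$. Hence there are $c_0>0$ and $y_0\ge1$ such that
$$U_1(y)-\kappa U_2(y)\ge c_0/y\qquad(y\ge y_0). \tag{3.5}$$

For a given $B$, every pair $(\mu,V)$ with $V$ positive definite arises from some $\theta$ and $\Sigma=(B'VB)^{-1}$. Replacing $(\mu,V)$ by $(\sqrt t\mu,tV)$ replaces $S$ by $tS$. Average (3.2) over $1\le t\le2$ and use $k-2\ge1$. It then suffices to find $\mu$ and a positive definite $V$ for which
$$E[U_1(S)-\sigma^2U_2(S)]>0. \tag{3.6}$$

Take $Y$ and $D$ from Lemma 5, and put $D_1=D\cap\{|Y|_{(j)}\le5j\}$. Suppose that a function $S_0$ of $\zeta$ satisfies
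$$S_0\ge y_0\ \text{ on }D,\qquad S_0\le50j^2y_0\ \text{ on }D_1,\qquad U_2(S_0)\le\frac{C_0}{1+|Y|_{(1)}^2}\ \text{ a.s.}, \tag{3.7}$$
where $C_0$ depends only on $r$. Conditioning on $\zeta$ and using (3.5) and Lemma 5, we get
$$E[U_1(S_0)-\sigma^2U_2(S_0)]\ge\Big(\frac{c_0}{50j^2y_0}-C_0\varepsilon\Big)P(D_1)>0, \tag{3.8}$$
provided $\varepsilon$ was chosen small enough. We obtain such an $S_0$ as a limit of $S(Z_T)$, where $Z_T$ has a nonsingular covariance matrix. Below, $N^*$ is an independent $N_p(0,I)$ vector and $T\ge1$.

*Case (ii).* Take $j=1$, $k_0=m+3$ and $\lambda^2=y_0/(p-k+1)$. Define
$$Z_T=\lambda\big(Y_1,\dots,Y_m,\ \underbrace{0,\dots,0}_{k-m-3},\ \underbrace{1,\dots,1}_{m+2},\ \underbrace{T,\dots,T}_{p-k+1-m}\big)'+\frac{\sigma N^*}T .$$
Given $\sigma$, this is $N_p(\mu,\sigma^2V)$ for some $\mu$ and positive definite $V$. As $T\to\infty$, $|Z_T|_{(k)}\to\lambda\max(1,|Y|_{(1)})$. Also $S(Z_T)$ tends to a function $S_0$ of $Y$ with
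$$y_0\max(1,|Y|_{(1)}^2)\le S_0\le2y_0\max(1,|Y|_{(1)}^2).$$
The upper bound uses $p-k+m+3\le2(p-k+1)$. Since $yU_2(y)$ is bounded, (3.7) holds.

To pass to the limit, let $0<t\le\lambda/2$. The event $|Z_T|_{(k)}\le t$ forces at least three coordinates in the last two blocks into $[-t,t]$. Given $\sigma$, those coordinates are independent normals with means at least $\lambda$. Their densities on $[-\lambda/2,\lambda/2]$ are therefore at most $1/\lambda$. Hence
$$P\big(|Z_T|_{(k)}\le t\mid\sigma\big)\le Ct^3$$
uniformly in $\sigma$ and $T$, and $E(S(Z_T)^{-5/4}\mid\sigma)$ is uniformly bounded. Thus $1/S(Z_T)$ is uniformly integrable under $(1+\sigma^2)dP$, and (3.8) implies (3.6) for large $T$.

*Case (iii).* Take $j=k$, $p\ge m$ and $\lambda^2=2y_0/p$. Define
$$Z_T=\lambda(Y_1,\dots,Y_m,T,\dots,T)'+\sigma N^*/T .$$
Since $p\ge2k$, the limit $S_0$ of $S(Z_T)$ satisfies
$$y_0|Y|_{(k)}^2\le S_0\le2y_0|Y|_{(k)}^2 ,$$
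and it is positive almost surely. On $D$ the $Y_i$ are at least one unit apart, so $k\ge3$ gives $|Y|_{(k)}\ge1$. Under the assumption in (iii), $(1+y)U_1(y)$ and $(1+y)U_2(y)$ are bounded. Hence (3.7) holds, and (3.6) follows from (3.8) by dominated convergence. $\square$

## 4. APPLICATIONS

We first take $G$ to be trivial, so that $V$ is unrestricted.

**Corollary 1.** *For any $\Sigma$, $B$ and $a\ge0$, the estimator (1.4) is minimax for all $g\in\mathcal H(\{I\})$ if and only if $a\le\kappa_{p-1}$.*

**Proof.** Apply Theorem 1 with $d=0$. $\square$

**Remark 2.** For constant multipliers, the unimodality hypothesis of [6, Theorem 1] is thus superfluous when $p=3$. When $p\ge4$, it cannot be deleted for any nondegenerate $F$ with $E\sigma^{-2}<\infty$. For the multivariate $t$ with $\nu>2$ degrees of freedom, $\sigma^{-2}\sim\chi^2_\nu/\nu$ and
$$\kappa_c=\frac{\nu}{\nu+c-2}.$$
The exact bound without unimodality is then $\nu/(\nu+p-3)$, compared with $1$ under unimodality.

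**Corollary 2.** *Suppose $V$ commutes with $G$, for example $\Sigma=B=I$, and let $a\ge0$. In each of the following cases, (1.4) is minimax for all $g\in\mathcal H(G)$ if and only if $a\le\kappa_c$.*

*(a) Block shrinkage: $G=O(n_1)\times\dots\times O(n_l)$ acts on blocks of sizes $n_i$, and $c=\max(2,\,p-\min n_i)$.*

*(b) Matrix shrinkage: $G=O(n)$ acts on $n\times m$ matrices from the left, and $c=\max(2,\,n(m-1))$.*

*(c) Singular value shrinkage: $G=O(n)\times O(m)$ acts on $n\times m$ matrices from both sides, $n\ge m\ge2$, and*
$$c=(n-1)(m-1),$$
*except that $c=2$ for $n=m=2$ and $c=5$ for $n=m=3$.*

**Proof.** The group in (a) is polar, as one sees by taking one coordinate axis from each block, and $d=\min n_i-1$. In (b), $d=n-1$.

The group in (c) is polar, with the diagonal matrices as the required subspace. If the largest singular value of a nonzero matrix has multiplicity $j$, its orbit maps equivariantly onto the orbit of partial isometries of rank $j$. The latter has dimension $j(n+m)-j(3j+1)/2$. This is concave in $j$, so its minimum occurs at $j=1$ or $j=m$:
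$$d=\min\{n+m-2,\ nm-m(m+1)/2\}.$$
The second entry minus the first equals $(m-1)(n-m/2-2)$, which is negative only in the two exceptional cases. Theorem 1 completes the proof. $\square$

In particular, homogeneous singular value shrinkage of a $2\times2$ or $3\times2$ matrix retains the full bound $1/E\sigma^{-2}$ without unimodality. For larger matrices, the index $nm$ in Berger's bound is replaced by the smaller index in (c), which cannot be improved.

**Corollary 3.** *Let $X$ be multivariate $t$ with $\nu>2$ degrees of freedom, and let $Q=B=I$.*

*(a) For any constant $r\equiv a>0$, however small, (3.1) fails to be minimax for some $\Sigma$ whenever $k$ and $p-k$ are sufficiently large.*

*(b) For $k=3$ and $r(y)=y/(1+y)$, (3.1) fails to be minimax for some $\Sigma$ whenever $p$ is sufficiently large.*

**Proof.** Here $\kappa_\infty=0$. Apply parts (ii) and (iii) of Theorem 2. $\square$

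**Remark 3.** Since $E\sigma^{-2}=1$, the estimator in Corollary 3(b) meets the conditions of [6, Corollary 2]. That corollary therefore does not hold for arbitrary $\Sigma$ and $B$. Its proof rests on the coordinatewise argument of [6, Remark 1], which requires the coordinates of $Z$ to be independent given $\sigma$. When $V$ is diagonal that argument is valid, and it gives minimaxity of (3.1) for $a\le2\kappa_2$. One can always choose the factor $B$ of $Q$ so that $V$ is diagonal, although this changes the coordinates that are truncated.

**Remark 4.** For constant $r$ and arbitrary $V$, Corollary 1 applied to $g=-2(k-2)\tau/S$ shows that (3.1) is minimax when $a\le2\kappa_{p-1}$. By Theorem 2(ii), the limit $2\kappa_\infty$ of this bound cannot be raised when $k$ and $p-k$ both tend to infinity. Theorem 2 does not determine the corresponding limit for constant $r$ when $k$ or $p-k$ stays fixed.
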